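# Directional false discovery rate control in distributed Gaussian graphical models with the optimal number of heterogeneous machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the discovery of signed edges in a Gaussian graphical model with $p$ nodes and maximal degree $d$, when $n$ observations are spread over $K$ machines. Nezakati and Pircalabelu (2023) control the directional false discovery rate for $K=O(n^{1/4}/(d\log p))$ machines with one common precision matrix, assuming irrepresentability and few strong edges. We remove both assumptions and allow each machine its own precision matrix. A polynomial-time procedure with one round of communication controls the directional false discovery rate, and keeps the first-order signal threshold of a single homogeneous sample, whenever $d^2(K+\log p)=o(n)$. Each machine needs only a constant multiple of $d$ observations. The closest results for heterogeneous networks require $K=o(\sqrt n/d)$, even for a single edge. A matching lower bound shows that the order $n/d^2$ is optimal.

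**Keywords:** directional false discovery rate, Gaussian graphical models, distributed inference, heterogeneity, minimax lower bound.

## 1. Introduction

In a Gaussian graphical model (GGM), the support of the precision matrix shows which variables are conditionally dependent, and its signs give the direction of the dependence. Liu (2013) showed how to select edges with asymptotic control of the false discovery rate (FDR) when $d=o(\sqrt n/\log^{3/2}p)$. The directional FDR also counts a selected edge as false when its reported sign is wrong. Javanmard and Javadi (2019) studied it for the debiased Lasso.

Nezakati and Pircalabelu (2023), abbreviated NP below, treat the directional FDR in GGMs. Their Theorem 2 concerns one sample and their Theorem 5 concerns $K$ identically distributed samples, the smallest of size $n_\dagger$. They assume bounded eigenvalues, irrepresentability, $p\le n^r$, and
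$$d^3\log^3p=o(n_\dagger),\qquad K=O\big(n^{1/4}/(d\log p)\big).\tag{1}$$
They also allow only $o(\sqrt p)$ partial correlations above a negative power of $\log p$. This excludes a chain with constant edge weights.

Larger values of $K$ are known for other tasks. The averaged debiased estimator of Xu et al. (2016) reaches the centralized estimation rate under conditions that include $K\lesssim\sqrt{n/(d^2\log p)}$. If the machines share one distribution and may transmit their Gram matrices, then $K$ plays no role, since these matrices can simply be added. The number of machines becomes a real constraint when their distributions differ, because pooling then creates false edges. For example, let $X^1=a_kX^2+\epsilon$ and $X^3=a_kX^2+\epsilon'$ on machine $k$, with $X^2,\epsilon,\epsilon'$ independent standard normal. No machine has the edge $(1,3)$, yet the pooled partial covariance of this pair is the variance of the $a_k$.

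The closest work on heterogeneous networks is Ren et al. (2019). Their standardized linear statistic for one edge has a remainder of order $d(K+\log p)/\sqrt n$, so their test needs $K=o(\sqrt n/d)$. The simultaneous test of Liu et al. (2024), specialized to vector data, has the same restriction. Both papers assume comparable local sample sizes. We construct a statistic whose remainder, uniformly over all edges and for unbalanced samples, has order
$$\Delta=\frac{d\,\ell}{\sqrt n},\qquad \ell=\sqrt{K\log p}+\log p.\tag{2}$$
For $K=O(\log p)$ this agrees with the bound of Ren et al., and for $K\gg\log p$ it is of smaller order. There are three consequences.

1. The threshold rule of NP, applied to the new statistic, controls the directional FDR under weaker conditions than theirs, with up to $o(n/(d\log p)^2)$ heterogeneous machines (Theorem 2).
2. With a margin added to the threshold, an FDR bound holds in finite samples. The first-order signal threshold is unchanged as long as $d^2(K+\log p)=o(n)$ (Theorems 3 and 4).
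3. The smallest edge strength whose discovery can be guaranteed has order $(\sqrt{\log p}+\Delta)/\sqrt n$, even with access to all raw data (Theorem 5).

Several ingredients are borrowed. Regressing a pair of nodes on the others follows Ren et al. (2015), and our lower bound extends their device of hiding weak common neighbours. Forward regression over many tasks with an information criterion appears in Kolar and Xing (2010); see also Ing and Lai (2011). Zhang (2011) showed that $O(d)$ greedy steps suffice in a single regression, and inequality (9) below is of the type used by Das and Kempe (2011). The scale $\ell$ is that of the largest of $p$ centred $\chi^2_K$ variables, familiar from multi-task support recovery (Kolar et al., 2011). The exact unbiasedness of the arcsine of a sample correlation is due to Harley (1956); see also Daniels and Kendall (1958). The second-moment argument for Theorem 2 follows Liu (2013), and that for Theorem 3 is in the spirit of Benjamini and Yekutieli (2001).

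Section 2 fixes the model, Section 3 builds the statistic, Section 4 states the results, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2. Preliminaries and notation

Machine $k\in\{1,\dots,K\}$ holds an $n_k\times p$ matrix $\mathbf X_k$ with independent $\mathcal N(0,\Theta_k^{-1})$ rows. The machines are independent. Let $p\ge3$, $\mathcal V=\{1,\dots,p\}$, $p_1=p(p-1)/2$, $n=\sum_kn_k$ and $n_\dagger=\min_kn_k$. The neighbourhood of node $a$ is
$$N_a=\{b\ne a:\Theta_{ab,k}\ne0\text{ for some }k\},$$
and $d\ge1$ is an upper bound for all $|N_a|$.

The signed strength of a pair is
$$\tau_{ab}=\sum_{k=1}^K\frac{n_k}{n}\arcsin\Theta^0_{ab,k},\qquad \Theta^0_{ab,k}=\frac{\Theta_{ab,k}}{\sqrt{\Theta_{aa,k}\Theta_{bb,k}}}.$$
If no two machines have opposite signs at $(a,b)$, then $\operatorname{sign}\tau_{ab}$ is their common sign, and it is zero exactly when the edge is absent everywhere. The results do not require such agreement.

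For a selected set $\hat S$ of pairs $a<b$, with reported signs $\widehat{\operatorname{sign}}_{ab}\in\{-1,1\}$, put
$$\mathrm{FDP}_{\rm dir}=\frac{\#\{(a,b)\in\hat S:\widehat{\operatorname{sign}}_{ab}\ne\operatorname{sign}\tau_{ab}\}}{|\hat S|\vee1},\qquad \mathrm{FDR}_{\rm dir}=\mathbb E\,\mathrm{FDP}_{\rm dir}.$$
For a nonempty set $S_*$ of pairs, $\mathrm{Power}_{\rm dir}(S_*)$ is the expected fraction of $S_*$ selected with the correct sign. When all $\Theta_k$ coincide and $S_*$ is the edge set, these are the definitions of NP.

We write $G(t)=\mathbb P(|\mathcal N(0,1)|\ge t)$ for real $t$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Assumptions (A1)–(A3) of Appendix A ask that the eigenvalues lie in $[1/\Lambda,\Lambda]$, that the degrees be at most $d$, and that $n_\dagger\ge800\Lambda^4d$. Unless stated otherwise, the positive constants $c,C$ depend only on $\Lambda$ and may change from line to line. In limits, $p\to\infty$ while $\Lambda$, the level $q$ and the tuning constant $\gamma$ below stay fixed.

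## 3. Distributed arcsine estimator

Let $e$ consist of one or two nodes, and let $A\subseteq\mathcal V\setminus e$. Let $P_{A,k}$ project onto the span of the columns of $\mathbf X_k$ indexed by $A$. Define
$$\hat\Omega_k(e,A)=\frac{\mathbf X_{e,k}^\top(I-P_{A,k})\mathbf X_{e,k}}{n_k-|A|},\qquad \hat L_a(A)=\sum_{k=1}^Kn_k\hat\Omega_k(a,A).$$

**Selection.** For each node $a$, start from $A_0=\emptyset$. Obtain $A_{i+1}$ by adding the node $j\notin A_i\cup\{a\}$ that minimizes $\hat L_a(A_i\cup\{j\})$. Continue for $H=\min\{\lfloor n_\dagger/8\rfloor,p-1\}$ steps. Let $\hat N_a$ be the set $A_i$, $0\le i\le H$, that minimizes
$$\hat L_a(A_i)+\gamma\,i\,\ell.\tag{3}$$
Ties are broken by the smallest index.

**Aggregation.** For a positive definite $2\times2$ matrix $B$, let $g(B)=-\arcsin(B_{12}/\sqrt{B_{11}B_{22}})$. With $\hat A_{ab}=(\hat N_a\cup\hat N_b)\setminus\{a,b\}$, set
$$\hat T_{ab}=\frac1{\sqrt n}\sum_{k=1}^Kn_k\,g\big(\hat\Omega_k(\{a,b\},\hat A_{ab})\big).\tag{4}$$

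Everything is computed in polynomial time from the matrices $\mathbf X_k^\top\mathbf X_k$. Each machine therefore sends one symmetric $p\times p$ matrix, which is no larger than the message in NP. The statistic does not use $d$.

For a fixed conditioning set, the summands of $\hat L_a$ and of (4) are exactly unbiased for their population versions. Their errors therefore add up like $\sqrt K$ rather than $K$. The proofs show that this remains true when the set is selected from the same data.

## 4. Controlling the directional false discovery rate

Fix a level $q\in(0,1)$ and a margin $\beta\ge0$. Let $R(t)=\#\{a<b:|\hat T_{ab}|\ge t+\beta\}$ and $t_p=(2\log p_1-2\log\log p_1)^{1/2}$. Define
$$t_0=\inf\{0\le t\le t_p:\ p_1G(t)\le q\,(R(t)\vee1)\},\tag{5}$$
with $t_0=\sqrt{2\log p_1}$ if the set is empty. Select the pairs with $|\hat T_{ab}|\ge t_0+\beta$ and report $\operatorname{sign}\hat T_{ab}$. For $\beta=0$ this is the rule of NP, which goes back to Liu (2013) and Javanmard and Javadi (2019).

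### 4.1 Directional FDR control via the arcsine estimator

**Lemma 1** *Assume (A1)–(A3). There is $\gamma_0=\gamma_0(\Lambda)$ such that the following holds for $\gamma\ge\gamma_0$. There exist a constant $C_*=C_*(\Lambda,\gamma)$, numbers $\sigma_{ab}\in[1/\Lambda,1]$, and random variables $\zeta_{ab}$, each exactly standard normal, such that with probability at least $1-1/p$,*
$$\max_{a<b}\big|\hat T_{ab}-\sqrt n\,\tau_{ab}-\sigma_{ab}\zeta_{ab}\big|\le C_*\Delta.\tag{6}$$

See Appendix B.1 for the proof. From now on $\gamma\ge\gamma_0$ is fixed.

**Theorem 2** *Assume (A1)–(A3), $\log^5p=o(n)$ and*
$$d^2(K+\log p)\log^2p=o(n).\tag{7}$$
*Then the procedure with $\beta=0$ satisfies, for every $\epsilon>0$,*
$$\limsup\mathrm{FDR}_{\rm dir}\le q,\qquad \mathbb P(\mathrm{FDP}_{\rm dir}\le q+\epsilon)\to1.$$

Appendix B.2 contains the proof. The hypotheses of Theorems 2 and 5 of NP imply these hypotheses. Indeed, $p\le n^r$ gives $\log^5p=o(n)$, and the first condition in (1) gives (A3) as well as
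$$d^2(K+\log p)\log^2p\le2Kd^3\log^3p=o(Kn_\dagger)=o(n).$$
Their conclusion is thus obtained, for the statistic (4), without irrepresentability, without a restriction on strong edges, and without equality of the $\Theta_k$. Local samples may even be smaller than $\log p$.

A positive margin removes the growth conditions.

**Theorem 3** *Assume (A1)–(A3). If $x\ge2$ and $\beta\ge C_*\Delta+x$, then*
$$\mathrm{FDR}_{\rm dir}\le e^{-x^2/2}+1/p.$$

**Theorem 4** *Assume (A1)–(A3), and let $\beta,x\ge0$. Let $S_*$ be a set of $s_*\ge1$ pairs, each satisfying*
$$\sqrt n\,|\tau_{ab}|\ge\sqrt{2\log\frac{2p_1}{qs_*}}+1+\beta+C_*\Delta+x.$$
*Then $\mathrm{Power}_{\rm dir}(S_*)\ge1-G(x)-1/p$.*

These are proved in Appendices B.3 and B.4. Edges outside $S_*$ may be arbitrarily weak.

Suppose that $d^2(K+\log p)=o(n)$, which is equivalent to $\Delta=o(\sqrt{\log p})$. Take $\beta=\epsilon\sqrt{\log p}$ for any fixed $\epsilon>0$, a choice that does not involve $d$. Then $\mathrm{FDR}_{\rm dir}\to0$, and $\mathrm{Power}_{\rm dir}(S_*)\to1$ as soon as
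$$\sqrt n\min_{S_*}|\tau_{ab}|\ge\sqrt{2\log(p_1/s_*)}+2\epsilon\sqrt{\log p}.$$
The leading term is the one that Theorem 3 of NP gives for a single homogeneous sample.

### 4.2 Optimality of the number of machines

**Theorem 5** *Fix $\Lambda>1$ and $\kappa\in(0,1/2)$. Suppose that $n_k=n/K\ge d$ for all $k$, that $d\log p\le n$, and that $2\le d\le p^{1/2-\kappa}$. There is $c=c(\Lambda,\kappa)>0$ with the following property. Take any procedure based on the full data that has $\mathrm{FDR}_{\rm dir}\le q$ when all $\Theta_k=I$. Then there are $\Theta_1,\dots,\Theta_K$ satisfying (A1)–(A2), all with the same sign pattern, for which*
$$\sqrt n\max_{a<b}|\tau_{ab}|\ge c\big(\sqrt{\log p}+\Delta\big)\qquad\text{and}\qquad\mathbb P(\hat S\ne\emptyset)\le q+o(1).$$

The construction is in Appendix B.5.

**Remark 6** Take $\beta=C_*\Delta+2+\sqrt{2\log(2/q)}$. By Theorem 3, $\mathrm{FDR}_{\rm dir}\le q$ for $p\ge2/q$. By Theorem 4 with $s_*=1$, any given pair with $\sqrt n|\tau_{ab}|\ge3\sqrt{\log p}+2C_*\Delta$ is found, with its sign, with probability tending to one. Under (A3) and the conditions of Theorem 5, the minimax discoverable strength therefore has order
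$$\sqrt{\frac{\log p}{n}}+\frac{d\big(\sqrt{K\log p}+\log p\big)}{n}.$$
In particular, the order $\sqrt{\log p/n}$ is attainable if and only if $d^2(K+\log p)=O(n)$.

## 5. Conclusion

The number of heterogeneous machines compatible with directional FDR control at the usual signal level has order $n/d^2$. This compares with $n^{1/4}/(d\log p)$ in NP and with $\sqrt n/d$ in earlier tests for heterogeneous networks.

The results concern the statistic (4), not the debiased graphical Lasso. They rely on Gaussianity, the tuning constant must exceed a bound depending on $\Lambda$, and no numerical study is reported. The optimal range is reached with a margin, which makes the FDR conservative. Whether the factor $\log^2p$ in (7) is needed when $\beta=0$ is left open.

## Appendix A. Preliminary assumptions and tools

**(A1)** The eigenvalues of every $\Theta_k$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda\ge1$.

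**(A2)** $|N_a|\le d$ for every $a$.

**(A3)** $n_\dagger\ge800\Lambda^4d$.

**Population quantities.** Let $\Omega_k(e,A)=\operatorname{Cov}_k(X^e\mid X^A)$ and $\Omega_k(e)=\Omega_k(e,\mathcal V\setminus e)=(\Theta_{ee,k})^{-1}$. By (A1), all conditional covariance matrices have eigenvalues in $[1/\Lambda,\Lambda]$, and $\Theta^0_k$ has eigenvalues in $[\Lambda^{-2},\Lambda^2]$. Put
$$E_e(A)=\sum_kn_k\operatorname{tr}\{\Omega_k(e,A)-\Omega_k(e)\}.$$
This is nonnegative and nonincreasing in $A$. For a fixed node $a$, let $\omega_j=\sum_kn_k(\Theta_{aj,k}/\Theta_{aa,k})^2$. Then
$$\Lambda^{-1}\sum_{j\in N_a\setminus A}\omega_j\le E_a(A)\le\Lambda\sum_{j\in N_a\setminus A}\omega_j,\tag{8}$$
because $\Omega_k(a,A)-\Omega_k(a)$ is the variance of $\sum_{j\in N_a\setminus A}(\Theta_{aj,k}/\Theta_{aa,k})X^j$ given $X^A$.

For $J$ disjoint from $A\cup\{a\}$, write $\Gamma_k(J)=\Omega_k(a,A)-\Omega_k(a,A\cup J)$. With $u=\operatorname{Cov}_k(X^J,X^a\mid X^A)$ and $B=\operatorname{Cov}_k(X^J\mid X^A)$, we have $\Gamma_k(J)=u^\top B^{-1}u$ and $\Gamma_k(\{j\})=u_j^2/B_{jj}$. Hence
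$$\Lambda^{-2}\Gamma_k(J)\le\sum_{j\in J}\Gamma_k(\{j\})\le\Lambda^2\Gamma_k(J).\tag{9}$$

For $e=\{a,b\}$, the matrix $F=\Omega_k(e)^{-1}-\Omega_k(e,A)^{-1}$ is positive semidefinite, and
$$F_{aa}=\frac1{\Omega_k(a)}-\frac1{\Omega_k(a,A\cup\{b\})}\le\Lambda^2\{\Omega_k(a,A\cup\{b\})-\Omega_k(a)\}.$$
Moreover, $\Omega_k(e,A)-\Omega_k(e)=\Omega_k(e,A)F\,\Omega_k(e)$ has trace at most $\Lambda^2\operatorname{tr}F$. Therefore
$$E_{\{a,b\}}(A)\le\Lambda^4\{E_a(A\cup\{b\})+E_b(A\cup\{a\})\}.\tag{10}$$

**Oracle quantities.** Let the rows of $\mathcal E_{e,k}$ be the true residuals $X^e-\mathbb E_k(X^e\mid X^{\mathcal V\setminus e})$, and put $\bar\Omega_k(e)=\mathcal E_{e,k}^\top\mathcal E_{e,k}/n_k$. Writing $g'(B)[\cdot]$ for the derivative of $g$ at $B$, define
$$\hat E_a(A)=\hat L_a(A)-\sum_kn_k\bar\Omega_k(a),\qquad \xi_{ab}=\frac1{\sqrt n}\sum_kn_k\,g'(\Omega_k(e))\big[\bar\Omega_k(e)-\Omega_k(e)\big],$$
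where $e=\{a,b\}$.

**Probabilistic tools.** Facts (F1)–(F3) are standard; see Boucheron et al. (2013, Chapters 2 and 5). Below, $z$ is a standard Gaussian vector and $r\ge1$.

**(F1)** For symmetric $M$, $\|z^\top Mz-\operatorname{tr}M\|_{L^r}\le C(\|M\|_F\sqrt r+\|M\|r)$.

**(F2)** If $f$ is $L$-Lipschitz, then $\mathbb P(|f(z)-\mathbb Ef(z)|>Lt)\le2e^{-t^2/2}$. Hence $\|f(z)-\mathbb Ef(z)\|_{L^r}\le CL\sqrt r$.

**(F3)** For $v\ge1$, say that $W$ has *type $v$* if $\|W-\mathbb EW\|_{L^r}\le C(\sqrt{vr}+r)$ for all $r$. It suffices to check this with any constant in place of $\mathbb EW$. Type $v$ implies
$$\log\mathbb Ee^{t(W-\mathbb EW)}\le Cvt^2\quad\text{for }|t|\le c.\tag{11}$$
If independent $W_k$ satisfy (11) with parameters $v_k$, then their centred sum is at most $C(\sqrt{x\sum_kv_k}+x)$ in absolute value with probability at least $1-2e^{-x}$. The lower tail bound needs (11) only for $t\le0$.

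**(F4)** (Zaitsev, 1987, Theorem 1.1, in dimension two.) Let $W_1,\dots,W_n$ be independent centred vectors in $\mathbb R^2$. Suppose that for some $b_0>0$, all $l$, all $s,u\in\mathbb R^2$ and all integers $j\ge3$,
$$|\mathbb E\langle W_l,s\rangle^2\langle W_l,u\rangle^{j-2}|\le\tfrac12j!\,(b_0\|u\|)^{j-2}\,\mathbb E\langle W_l,s\rangle^2.$$
Let $Y$ be centred Gaussian with the covariance of $\sum_lW_l$. For every Borel set $B$ and $w>0$, with $B^w$ the $w$-neighbourhood of $B$,
$$\mathbb P\Big(\sum_lW_l\in B\Big)\le\mathbb P(Y\in B^w)+Ce^{-cw/b_0}.$$
The constants here are absolute.

**(F5)** For $u,w\ge0$, we have $G(u)\le e^{-u^2/2}$ and $2\phi(u)/G(u)\le1+u$, where $\phi$ is the normal density. Hence $G(u-w)\le G(u)e^{w(1+u)}$. Also $G(u)\sim2\phi(u)/u$ as $u\to\infty$.

## Appendix B. Proofs of the main theorems and lemmas

### B.1 Proof of Lemma 1

We use Lemmas 8 and 9 of Appendix C, and work first on the event of Lemma 8. We have $|\hat A_{ab}|\le n_\dagger/4$, $\hat N_a\subseteq\hat A_{ab}\cup\{b\}$ and $\hat N_b\subseteq\hat A_{ab}\cup\{a\}$. Lemma 9 and (10) give $|\hat A_{ab}|\le Cd$ and $E_{\{a,b\}}(\hat A_{ab})\le C\gamma d\ell$. By (19),
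$$\max_{a<b}|\hat T_{ab}-\sqrt n\tau_{ab}-\xi_{ab}|\le C\gamma\Delta.\tag{12}$$

Next we compute $\xi_{ab}$. For one observation $X$ on machine $k$, let $Z_j=(\Theta_kX)_j/\sqrt{\Theta_{jj,k}}$, so that $Z\sim\mathcal N(0,\Theta_k^0)$. Write $\vartheta=\Theta^0_{ab,k}$, and note that $1-\vartheta^2\ge\Lambda^{-2}$. The standardized true residuals of the pair are
$$\epsilon=\frac{Z_a-\vartheta Z_b}{\sqrt{1-\vartheta^2}},\qquad\epsilon'=\frac{Z_b-\vartheta Z_a}{\sqrt{1-\vartheta^2}},$$
and they have correlation $-\vartheta$. Differentiating $g$, and using $g'(B)[B]=0$, shows that this observation contributes to $\sqrt n\,\xi_{ab}$ the amount
$$\psi_{ab}=-\frac{\epsilon\epsilon'+\frac\vartheta2(\epsilon^2+\epsilon'^2)}{\sqrt{1-\vartheta^2}}=\frac{\frac\vartheta2(Z_a^2+Z_b^2)-Z_aZ_b}{\sqrt{1-\vartheta^2}}=\sqrt{1-\vartheta^2}\;\frac{u_-^2-u_+^2}{2}.\tag{13}$$
Here $u_\pm=(Z_a\pm Z_b)/\sqrt{2(1\pm\vartheta)}$ are independent standard normal variables. The last fraction is the product of the independent standard normal variables $(u_-\pm u_+)/\sqrt2$.

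Thus $\xi_{ab}=z^\top Oz'/\sqrt n$, where $z,z'$ are independent standard Gaussian vectors in $\mathbb R^n$ and $O$ is a deterministic diagonal matrix with entries in $[1/\Lambda,1]$. Set
$$\zeta_{ab}=z^\top Oz'/\|Oz'\|,\qquad\sigma_{ab}^2=\|O\|_F^2/n=\operatorname{Var}\xi_{ab}.$$
Conditioning on $z'$ shows that $\zeta_{ab}\sim\mathcal N(0,1)$. Furthermore,
$$|\xi_{ab}-\sigma_{ab}\zeta_{ab}|=|\zeta_{ab}|\,\big|\|Oz'\|-\|O\|_F\big|/\sqrt n.$$
The function $\|Oz'\|$ is 1-Lipschitz and has second moment $\|O\|_F^2$. So (F2) gives
$$\mathbb P\big(|\xi_{ab}-\sigma_{ab}\zeta_{ab}|>C\log p/\sqrt n\big)\le p^{-6}.\tag{14}$$
Since $\log p/\sqrt n\le\Delta$, a union bound and (12) prove (6). The failure probability is at most $1/(2p)+p_1p^{-6}\le1/p$. ∎

### B.2 Proof of Theorem 2

Index the pairs by $e$. Put $V(u)=\sum_e\mathbb I(|\zeta_e|\ge u)$ and $\mu(u)=\mathbb EV(u)=p_1G(u)$. We first show that
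$$M_p:=\sup_{0\le u\le t_p}V(u)/\mu(u)\le1+o_p(1).\tag{15}$$

*Covariance bound.* For real numbers $x=(x_{ab})_{a<b}$, extended symmetrically, (13) gives $\sum_{a<b}x_{ab}\psi_{ab}=Z^\top MZ$ for a symmetric matrix $M$. Its entries satisfy $|M_{ab}|\le C|x_{ab}|$ for $a\ne b$, and
$$|M_{aa}|\le C\sum_{b\ne a}|x_{ab}\Theta^0_{ab,k}|\le C\Big(\sum_{b\ne a}x_{ab}^2\Big)^{1/2}.$$
Hence $\operatorname{Var}(Z^\top MZ)\le2\Lambda^4\|M\|_F^2\le C\|x\|^2$. Averaging over the observations shows that the correlation matrix $\mathbf C$ of $(\xi_e)$ has $\|\mathbf C\|\le C$.

Let $Y\sim\mathcal N(0,\mathbf C)$ and $f(y)=\mathbb I(|y|\ge u)$. The Hermite expansion of the even function $f$ has no linear term, so $\operatorname{Cov}(f(Y_e),f(Y_{e'}))\le\mathbf C_{ee'}^2G(u)$. Since $\sum_{e'}\mathbf C_{ee'}^2\le\|\mathbf C\|$, we obtain $\operatorname{Var}\sum_ef(Y_e)\le C\mu(u)$ for every real $u$.

*Gaussian comparison.* The vector $(\xi_e/\sigma_e,\xi_{e'}/\sigma_{e'})$ is a sum of $n$ independent vectors $W_l$. Every $\langle W_l,s\rangle$ is a centred Gaussian quadratic form with variance at most $C\|s\|^2/n$. By Gaussian hypercontractivity, its $L^j$ norm is at most $j-1$ times its $L^2$ norm. Hölder's inequality and $j^j\le e^jj!$ then verify the hypothesis of (F4) with $b_0=C/\sqrt n$.

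Combining (F4) with (14) gives, for $w=C\log p/\sqrt n$,
$$\mathbb P(|\zeta_e|\ge u,|\zeta_{e'}|\ge u)\le\mathbb P(|Y_e|\ge u-w,|Y_{e'}|\ge u-w)+3p^{-6}.$$
Summing over $e,e'$ yields $\mathbb EV(u)^2\le\mu(u-w)^2+C\mu(u-w)+1$. By (F5), $\mu(t_p)\asymp\sqrt{\log p}$ and, uniformly in $0\le u\le t_p$,
$$\frac{\operatorname{Var}V(u)}{\mu(u)^2}\le C\Big(\frac{\log^{3/2}p}{\sqrt n}+\frac1{\mu(u)}\Big).$$

*Discretization.* Fix $\epsilon\in(0,1)$. Define $u_j\in[0,t_p]$ by $\mu(u_j)=\min\{(1+\epsilon)^j\mu(t_p),p_1\}$ for $j=0,1,\dots$, stopping when $u_j=0$. There are $O(\epsilon^{-1}\log p)$ points, and monotonicity gives $M_p\le(1+\epsilon)\max_jV(u_j)/\mu(u_j)$. By Chebyshev's inequality,
$$\mathbb P\big(M_p>(1+\epsilon)^2\big)\le\frac C{\epsilon^3}\Big(\frac{\log^{5/2}p}{\sqrt n}+\frac1{\mu(t_p)}\Big)\to0.$$
This proves (15).

*The false discovery proportion.* A false discovery has $|\hat T_e-\sqrt n\tau_e|\ge|\hat T_e|\ge t_0+\beta$. So, for any $\beta$, on the event (6),
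$$\#\{\text{false discoveries}\}\le V(t_0+\beta-C_*\Delta).\tag{16}$$
Suppose that the set in (5) is nonempty. Since $R$ is nonincreasing and $G$ is continuous, $\mu(t_0)\le q(R(t_0)\vee1)$. With $\beta=0$, (16) and (F5) give
$$\mathrm{FDP}_{\rm dir}\le qM_p\exp\{C_*\Delta(1+t_p)\}.$$
Condition (7) says that $\Delta\sqrt{\log p}\to0$, so this is at most $q+o_p(1)$.

If the set is empty, a false discovery on the event (6) requires $V(\sqrt{2\log p_1}-C_*\Delta)\ge1$. By Markov's inequality and (F5), this has probability $O(1/\sqrt{\log p})$. The claim about $\mathrm{FDP}_{\rm dir}$ follows. It implies the claim about $\mathrm{FDR}_{\rm dir}$ because $\mathrm{FDP}_{\rm dir}\le1$. ∎

### B.3 Proof of Theorem 3

Work on the event (6). If the set in (5) is nonempty, then (16) and $\mu(t_0)\le q(R(t_0)\vee1)$ give
$$\mathrm{FDP}_{\rm dir}\le\frac{qV(t_0+x)}{p_1G(t_0)}\le\frac1{p_1}\sum_e\frac{\mathbb I(|\zeta_e|\ge x)}{G(|\zeta_e|-x)}.$$
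By (F5), the right side has expectation
$$\int_0^\infty\frac{2\phi(u+x)}{G(u)}\,du\le e^{-x^2/2}\int_0^\infty(1+u)e^{-ux}\,du\le\tfrac34e^{-x^2/2}.$$
If the set is empty, a false discovery requires $V(\sqrt{2\log p_1}+x)\ge1$. This has probability at most $\exp(-x\sqrt{2\log p_1}-x^2/2)\le\frac14e^{-x^2/2}$. The complement of (6) adds at most $1/p$. ∎

### B.4 Proof of Theorem 4

Let $t_*=\sqrt{2\log(2p_1/(qs_*))}$, so that $p_1G(t_*)\le qs_*/2$. Let $F$ be the fraction of pairs in $S_*$ with $\operatorname{sign}(\tau_e)\zeta_e<-x$. Then $\mathbb EF=G(x)/2$. On the event (6), all other pairs of $S_*$ satisfy $\operatorname{sign}(\tau_e)\hat T_e\ge t_*+1+\beta$.

Suppose that $F\le1/2$, so that $R(t_*)\ge s_*/2$. If $t_*\le t_p$, then $t_0\le t_*$ by (5). Otherwise $t_0\le\sqrt{2\log p_1}\le t_p+1<t_*+1$. In both cases, the fraction of $S_*$ not selected with the correct sign is at most $F$.

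If $F>1/2$, that fraction is at most $1\le2F$. Its expectation is therefore at most $G(x)+1/p$. ∎

### B.5 Proof of Theorem 5

Write $m=n/K$. Choose $0<c_0\le\kappa/8$ so small that $(1\pm\sqrt{2c_0})^2\in[1/\Lambda,\Lambda]$.

*The prior.* Take $d-1$ disjoint blocks in $\{3,\dots,p\}$, each of size $L=\lfloor(p-2)/(d-1)\rfloor$. For large $p$, $L\ge p/(2d)$. Form $J$ by drawing one node uniformly from each block. Let $\eta_{jk}$ be independent Bernoulli$(\varrho)$ variables, and put $\alpha_{jk}=\alpha\,\eta_{jk}\mathbb I(j\in J)$ with $\alpha>0$. We use two choices of parameters:

- (I) $\varrho=1$ and $\alpha^2=c_0\log p/n$;
- (II) when $K>\log p$, $\varrho=\sqrt{\log p/K}$ and $\alpha^2=c_0/m$.

In both, the vector $\boldsymbol\alpha_k=(\alpha_{jk})_j$ satisfies $\|\boldsymbol\alpha_k\|^2\le d\alpha^2\le c_0$.

On machine $k$, let $X^1,X^2,\epsilon^3,\dots,\epsilon^p$ be independent standard normal, and set
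$$X^j=\alpha_{jk}(X^1+X^2)+\epsilon^j,\qquad j\ge3.$$
Then $\Theta_k=B_k^\top B_k$, where $B_k=I-\boldsymbol\alpha_k(\mathbf e_1+\mathbf e_2)^\top$ and $\mathbf e_1,\mathbf e_2$ are coordinate vectors. Since $\|B_k-I\|\le\sqrt{2c_0}$, (A1) holds. Up to symmetry, the only entries that differ from those of $I$ are
$$\Theta_{11,k}=\Theta_{22,k}=1+\|\boldsymbol\alpha_k\|^2,\qquad\Theta_{12,k}=\|\boldsymbol\alpha_k\|^2,\qquad\Theta_{1j,k}=\Theta_{2j,k}=-\alpha_{jk}.$$
Hence (A2) holds.

*Indistinguishability.* Let $\mathbb P_0$ be the law with all $\Theta_k=I$. Consider one observation and two parameter vectors $\boldsymbol\alpha,\boldsymbol\alpha'$. The $\mathbb P_0$-expectation of the product of their likelihood ratios is
$$\mathbb E_0\exp\{\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle(X^1+X^2)^2\}=(1-4\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle)^{-1/2}\le e^{4\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle},$$
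because $0\le\langle\boldsymbol\alpha,\boldsymbol\alpha'\rangle\le1/8$. Let $\mathcal L$ be the likelihood ratio of the prior mixture, and let $J'$ be an independent copy of $J$. Then
$$\mathbb E_0\mathcal L^2\le\mathbb E\,\Xi^{|J\cap J'|},\qquad\Xi=\{1+\varrho^2(e^{4m\alpha^2}-1)\}^K.$$
In case (I), $\Xi=p^{4c_0}$. In case (II), $\Xi\le\exp\{(e^{4c_0}-1)\log p\}\le p^{8c_0}$. So $\Xi\le p^\kappa$ in both cases. Since $|J\cap J'|$ is Binomial$(d-1,1/L)$,
$$\mathbb E_0\mathcal L^2\le\exp(2d^2p^{\kappa-1})\le\exp(2p^{-\kappa})\to1.$$
The mixture is therefore within $o(1)$ of $\mathbb P_0$ in total variation. Under $\mathbb P_0$ every discovery is false, so $\mathbb P_0(\hat S\ne\emptyset)\le q$. The prior average of $\mathbb P(\hat S\ne\emptyset)$ is thus at most $q+o(1)$.

*Signal strength.* We always have $\tau_{12}\ge\frac{\alpha^2}{2K}\sum_k\sum_{j\in J}\eta_{jk}$. In case (I), this gives $\tau_{12}\ge c_0d\log p/(4n)$. In that case also $|\tau_{1j}|\ge\frac12\sqrt{c_0\log p/n}$ for $j\in J$.

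In case (II), the double sum is binomial with mean $(d-1)\sqrt{K\log p}\to\infty$. It exceeds half its mean with prior probability $1-o(1)$, and then $\tau_{12}\ge c_0d\sqrt{K\log p}/(8n)$.

Choose the available case that gives the largest of these bounds. Since $\ell\le2\log p$ when $K\le\log p$, some realization of the prior satisfies both inequalities of the theorem.

Finally, replace each zero $\alpha_{jk}$ with $j\in J$ by a sufficiently small positive number. All $\Theta_k$ then have the same sign pattern. Assumptions (A1)–(A2) and the signal bounds persist, and the law of the data changes arbitrarily little in total variation. ∎

## Appendix C. Technical lemmas and their proofs

Assumptions (A1)–(A3) are in force throughout.

**Lemma 7** *Fix a machine, drop the index $k$, and write $m=n_k$. Let $A$ be a fixed set disjoint from $e$, with $h=|A|\le m/4$. Put $D=\Omega(e,A)-\Omega(e)$, $\delta=\operatorname{tr}D$ and $v=d+h+m\delta$.*

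*(i) Each entry of $m\{\hat\Omega(e,A)-\bar\Omega(e)-D\}$ has mean zero and type $v$.*

*(ii) If $|e|=2$, the following variable has mean zero and type $v$:*
$$m\big\{g(\hat\Omega(e,A))-g(\Omega(e,A))-g'(\Omega(e))[\bar\Omega(e)-\Omega(e)]\big\}.$$

*(iii) If $e=\{a\}$ and $J\subseteq N_a\setminus A$, then*
$$W=m\sum_{j\in J}\{\hat\Omega(a,A)-\hat\Omega(a,A\cup\{j\})\}$$
*has mean $m\sum_{j\in J}\Gamma(\{j\})$ and satisfies (11) for $-c\le t\le0$.*

**Proof** Abbreviate $\hat\Omega=\hat\Omega(e,A)$, $\Omega_A=\Omega(e,A)$, $\Omega=\Omega(e)$, $\bar\Omega=\bar\Omega(e)$ and $\nu=m-h$. Given $\mathbf X_A$, express the residuals of the other columns in an orthonormal basis of the range of $I-P_A$. They form $\nu$ independent centred Gaussian rows whose covariance is the conditional covariance given $X^A$. In particular, $\nu\hat\Omega$ is Wishart with $\nu$ degrees of freedom and scale $\Omega_A$.

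*(i)* Write $\mathbf X_e=\mathbf X_AB+U+\mathcal E$, where $B$ is deterministic and $\mathbf X_A,U,\mathcal E$ are independent. The rows of $U$ and $\mathcal E$ have covariances $D$ and $\Omega$. Condition on $\mathbf X_A$ and let $M=(m/\nu)(I-P_A)$. Then
$$\operatorname{tr}M=m,\quad\|M\|\le\tfrac43,\quad\|M\|_F^2\le\tfrac43m,\quad\|M-I\|_F^2=hm/\nu\le\tfrac43h,$$
and
$$m(\hat\Omega-\bar\Omega)=\mathcal E^\top(M-I)\mathcal E+(U^\top M\mathcal E+\mathcal E^\top MU)+U^\top MU.$$
The three terms have means $0$, $0$ and $mD$. Their entries are quadratic forms in standard Gaussian variables, with operator norms at most $C$. The Frobenius norms are at most $C\sqrt h$, $C\sqrt{m\delta}$ and $C\delta\sqrt m$, respectively. Since $\delta\le2\Lambda$, (F1) proves the claim.

*(ii)* Write $\nu\hat\Omega$ as the Gram matrix of the residual vectors $y,y'\in\mathbb R^\nu$. Let $u$ be an independent uniform unit vector. Given $(y,y')$, the mean of $\operatorname{sign}(u^\top y)\operatorname{sign}(u^\top y')$ is $-\frac2\pi g(\hat\Omega)$. Given $u$, the pair $(u^\top y,u^\top y')$ is $\mathcal N(0,\Omega_A)$, so the mean is $-\frac2\pi g(\Omega_A)$. This gives Harley's identity $\mathbb Eg(\hat\Omega)=g(\Omega_A)$, and the variable in (ii) is centred.

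Decompose that variable as
$$mR_0+m\,g'(\Omega_A)[\hat\Omega-\bar\Omega-D]+m\{g'(\Omega_A)-g'(\Omega)\}[\bar\Omega-\Omega],$$
where $R_0=g(\hat\Omega)-g(\Omega_A)-g'(\Omega_A)[\hat\Omega-\Omega_A]$. The function $g$ is bounded. Its first two derivatives are bounded on a neighbourhood of the convex set $\{\Lambda^{-1}I\preceq B\preceq\Lambda I\}$. So the second term has type $v$ by (i). By (F1), the third has $L^r$ norm at most $C\delta(\sqrt{mr}+r)\le C(\sqrt{vr}+r)$.

The same properties of $g$ give $|R_0|\le C\min(s,s^2)$, where $s=\|\hat\Omega-\Omega_A\|$. By (F1) and Markov's inequality, $s\le C(\sqrt{x/m}+x/m)$ with probability at least $1-Ce^{-x}$. On that event $m\min(s,s^2)\le Cx$, as one sees by using $s^2$ when $x\le m$ and $s$ otherwise. Hence $\|mR_0\|_{L^r}\le Cr$, which proves (ii).

*(iii)* The formula for the mean follows from the Wishart law. Assume $J\neq\emptyset$. Let $y$ and $y_j$, $j\in J$, be the residual vectors in $\mathbb R^\nu$ of the columns $a$ and $j$. Then
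$$W=\frac m{\nu-1}\Big(Q-\frac{|J|}\nu\|y\|^2\Big),\qquad Q=\sum_{j\in J}\frac{(y^\top y_j)^2}{\|y_j\|^2}.$$
By (A3), $m/(\nu-1)\le2$ and $|J|+1\le\nu$. By (F1), $|J|\|y\|^2/\nu$ has type $v$. By (9),
$$\mathbb EQ=|J|\Omega_A+(\nu-1)\sum_{j\in J}\Gamma(\{j\})\le Cv.$$

Let $\mathcal G$ be the set of matrices $[y,(y_j)_{j\in J}]$ with operator norm at most $4\sqrt{\Lambda\nu}$ and with $\min_j\|y_j\|\ge\frac12\sqrt{\nu/\Lambda}$. The standard Gaussian bounds for operator and vector norms give $\mathbb P(\mathcal G^c)\le Ce^{-c\nu}$.

Let $\tilde Y$ have columns $y_j/\|y_j\|$, so that $\sqrt Q=\|\tilde Y^\top y\|$. On $\mathcal G$ we have $\|\tilde Y\|\le C$ and $\|y\|\le C\sqrt\nu$, and normalizing a column is $C/\sqrt\nu$-Lipschitz. For two points of $\mathcal G$,
$$|\sqrt Q-\sqrt{Q'}|\le\|\tilde Y\|\,\|y-y'\|+\|\tilde Y-\tilde Y'\|_F\|y'\|.$$
Thus $\sqrt Q$ is $C$-Lipschitz on $\mathcal G$ for the Frobenius norm, and is at most $C\sqrt\nu$ there. Extend it to a $C$-Lipschitz function $f$ on the whole space, with values in $[0,C\sqrt\nu]$.

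Put $R_1=Q-f^2$. Then $R_1\ge-C\nu$ and $|R_1|\le(\nu\|y\|^2+C\nu)\mathbb I(\mathcal G^c)$. By Cauchy–Schwarz, $\mathbb ER_1^2\le Ce^{-c\nu}$. In particular $(\mathbb Ef)^2\le\mathbb Ef^2\le Cv$, and (F2) gives
$$\|f^2-(\mathbb Ef)^2\|_{L^r}\le2\,\mathbb Ef\,\|f-\mathbb Ef\|_{L^r}+\|f-\mathbb Ef\|_{L^{2r}}^2\le C(\sqrt{vr}+r).$$
So $f^2$ has type $v$.

For $t\le0$, Taylor's formula and $R_1\ge-C\nu$ give
$$\mathbb Ee^{tR_1}\le1+t\,\mathbb ER_1+\tfrac12t^2e^{C|t|\nu}\,\mathbb ER_1^2.$$
When $|t|$ is below a small constant, the last term is at most $Ct^2$, so $\log\mathbb Ee^{t(R_1-\mathbb ER_1)}\le Ct^2$. Hölder's inequality, applied to $f^2$, $R_1$ and $-|J|\|y\|^2/\nu$, finishes the proof. ∎

**Lemma 8** *There is $C_1=C_1(\Lambda)\ge1$ such that the following hold with probability at least $1-1/(2p)$. For all $a$, all $A\not\ni a$ with $h=|A|\le n_\dagger/4$, and all $J\subseteq N_a\setminus A$,*
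$$|\hat E_a(A)-E_a(A)|\le\tfrac14E_a(A)+C_1(h+d)\ell,\tag{17}$$
$$\Lambda^2\sum_{j\in J}\{\hat L_a(A)-\hat L_a(A\cup\{j\})\}\ge\tfrac34E_a(A)-E_a(A\cup J)-C_1(h+d)\ell.\tag{18}$$
*For all $e=\{a,b\}$ and all $A$ disjoint from $e$ with $h=|A|\le n_\dagger/4$,*
$$\Big|\sum_kn_kg(\hat\Omega_k(e,A))-n\tau_{ab}-\sqrt n\,\xi_{ab}\Big|\le C_1\{E_e(A)+(h+d)\ell\}.\tag{19}$$

**Proof** Fix $(e,A,J)$ and sum the variables of Lemma 7 over the independent machines. Their parameters add up to $K(h+d)+E_e(A)$. Apply (F3) with $x=(h+d+7)\log p$. Except with probability $5e^{-x}$, the absolute deviations in (i) and (ii), and the lower deviation in (iii), are at most
$$C\sqrt{\{K(h+d)+E_e(A)\}x}+Cx\le\frac{E_e(A)}{4\Lambda^2}+C(h+d)\ell.$$
There are at most $p^{h+d+2}$ triples with $|A|=h$, and at most $p$ values of $h$. The total failure probability is at most $5p^{-4}\le1/(2p)$.

Part (i) now gives (17). Part (iii) gives (18), since by (9) the mean of the sum is at least $\Lambda^{-2}\{E_a(A)-E_a(A\cup J)\}$. Part (ii) gives (19), since $g(\Omega_k(e))=\arcsin\Theta^0_{ab,k}$ and
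$$\sum_kn_k|g(\Omega_k(e,A))-g(\Omega_k(e))|\le CE_e(A).\qquad∎$$

**Lemma 9** *Let $\gamma\ge\gamma_0:=2C_1$. On the event of Lemma 8, every node $a$ satisfies $|\hat N_a|\le Cd$ and $E_a(\hat N_a)\le C\gamma d\ell$.*

**Proof** Write $E_i=E_a(A_i)$ and $\hat E_i=\hat E_a(A_i)$ along the forward path. Put
$$h_0=\lfloor96\Lambda^4d\rfloor+1,\qquad h_1=\min(h_0,p-1),\qquad\eta=C_1(h_0+d)\ell.$$
By (A3), $h_1\le H$. We claim that $E_{h_1}\le4\eta$.

Suppose not. Since $E_a(\mathcal V\setminus\{a\})=0$, we then have $h_1=h_0$. By monotonicity, $E_i>4\eta$ for every $i\le h_0$. So (17) gives $\frac12E_i\le\hat E_i\le\frac32E_i$.

For $i<h_0$, let $\theta_i=\hat E_i-\hat E_{i+1}$. This is the largest decrease obtainable by adding one node, so (18) gives
$$\Lambda^2|J|\theta_i\ge\tfrac12E_i-E_a(A_i\cup J)\qquad\text{for all }J\subseteq N_a\setminus A_i.\tag{20}$$
The choice $J=N_a\setminus A_i$ shows that $\theta_i>0$.

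Let $M=4\Lambda^3$ and $\theta\ge\theta_i$, and take $J=\{j\in N_a\setminus A_i:\omega_j>M\theta\}$. By (8), $|J|M\theta\le\Lambda E_i$, so the left side of (20) is at most $E_i/4$. Using (8) again,
$$E_i\le4E_a(A_i\cup J)\le4\Lambda\sum_{j\in N_a:\ \omega_j\le M\theta}\omega_j.\tag{21}$$

For $u\in\mathbb Z$, let $I_u=\{0\le i<h_0:2^{u-1}<\theta_i\le2^u\}$. If $I_u$ is nonempty, let $i$ be its least element. All decreases are positive and $\hat E_{h_0}\ge0$, so
$$2^{u-1}|I_u|\le\hat E_i-\hat E_{h_0}\le\tfrac32E_i.$$
Apply (21) with $\theta=2^u$ and sum over $u$:
$$h_0=\sum_u|I_u|\le12\Lambda\sum_{j\in N_a}\omega_j\sum_{u:\ 2^u\ge\omega_j/M}2^{-u}\le24\Lambda Md=96\Lambda^4d.$$
This contradicts the definition of $h_0$, and the claim follows.

Let $\hat h=|\hat N_a|$. By (3), $\hat E_{\hat h}+\gamma\hat h\ell\le\hat E_{h_1}+\gamma h_1\ell$. Applying (17) on both sides gives
$$\tfrac34E_{\hat h}+(\gamma-C_1)\hat h\ell\le C_1d\ell+6\eta+\gamma h_0\ell\le C\gamma d\ell.$$
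Both assertions follow, because $\gamma-C_1\ge\gamma/2$. ∎

## References

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, 29:1165–1188, 2001.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. E. Daniels and M. G. Kendall. Short proof of Miss Harley's theorem on the correlation coefficient. *Biometrika*, 45:571–572, 1958.

A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *International Conference on Machine Learning*, 2011.

B. I. Harley. Some properties of an angular transformation for the correlation coefficient. *Biometrika*, 43:219–224, 1956.

C.-K. Ing and T. L. Lai. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21:1473–1513, 2011.

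A. Javanmard and H. Javadi. False discovery rate control via debiased lasso. *Electronic Journal of Statistics*, 13:1212–1253, 2019.

M. Kolar, J. Lafferty, and L. Wasserman. Union support recovery in multi-task learning. *Journal of Machine Learning Research*, 12:2415–2435, 2011.

M. Kolar and E. P. Xing. Ultra-high dimensional multiple output learning with simultaneous orthogonal matching pursuit: a sure screening approach. arXiv:1012.3880, 2010.

W. Liu. Gaussian graphical model estimation with false discovery rate control. *The Annals of Statistics*, 41:2948–2978, 2013.

Z. Liu, H. Bong, Z. Ren, M. A. Smith, and R. E. Kass. Simultaneous inference in multiple matrix-variate graphs for high-dimensional neural recordings. arXiv:2410.15530, 2024; revised 2026.

E. Nezakati and E. Pircalabelu. Directional false discovery rate control via debiased and distributed procedures in Gaussian graphical models. LIDAM Discussion Paper ISBA 2023/24, UCLouvain, 2023.

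Z. Ren, Y. Kang, Y. Fan, and J. Lv. Tuning-free heterogeneous inference in massive networks. *Journal of the American Statistical Association*, 114:1908–1925, 2019. Preprint arXiv:1606.03803.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026, 2015.

P. Xu, L. Tian, and Q. Gu. Communication-efficient distributed estimation and inference for transelliptical graphical models. arXiv:1612.09297, 2016.

A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74:535–566, 1987.

T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57:6215–6221, 2011.
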